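# Θ(ε2^{1/ε}) repairs or bits to approximate every symmetric repair cost of a large infeasible network within m^ε

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network flows; infeasibility; repair; symmetric norms; deletion codes

**Abstract.** A feasibility algorithm that rejects a network can also tell the modeler something about the cost of repairing it. We ask how much it has to tell when the cost is an unknown symmetric norm of the changes to the arc bounds. Let m be the number of arcs, fix $0<\varepsilon<1/2$, and let m be sufficiently large. In the worst case, a list of $\Theta(\varepsilon 2^{1/\varepsilon})$ repairs is necessary and sufficient to contain an $m^\varepsilon$-approximate repair for every such norm. To estimate all the optimal costs within the same factor, $\Theta(\varepsilon 2^{1/\varepsilon})$ bits are necessary and sufficient, in addition to the least uniform relaxation that restores feasibility. In both cases the upper and lower bounds differ by a factor that tends to 2 as $\varepsilon\to0$. The reason for this size is that the minimal repairs, after rounding, form a single-deletion-correcting code. We also show that the best ratio achievable by one repair in a simple network with n nodes is $\Theta(\min\{m^{1/2},n^{2/3}\})$.

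## 1. Introduction

Consider a directed network $G=(N,A)$ with n nodes, m arcs, and bounds $l_e\le u_e$ on each arc e. Parallel arcs are allowed, and G is *simple* if it has none. A vector $y\in\mathbb R^A_{\ge0}$ is a *repair* if some flow x satisfies

$$\sum_{e\text{ enters }i}x_e=\sum_{e\text{ leaves }i}x_e\qquad(i\in N),\tag{1}$$

$$l_e-y_e\le x_e\le u_e+y_e\qquad(e\in A).\tag{2}$$

We assume throughout that G is *infeasible*, that is, $y=0$ is not a repair. Relaxing every bound by δ gives the *δ-network*. Let $\delta^*>0$ be the least δ for which this network is feasible.

The scaling algorithm of Ghiyasvand [1] passes through a sequence of δ-networks. When it finds that G is infeasible, the last feasible δ-network and its flow are used to estimate the cost of a repair. That cost, however, depends on the modeler. It may be the largest change, the total change, the sum of the ten largest changes, or any other *symmetric norm*, meaning a norm invariant under permutations and sign changes of the coordinates. Write opt for the least norm of a repair. Even the exact value of $\delta^*$ determines opt only within a factor m. How much more must the algorithm output to achieve a factor ρ for all modelers at once?

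We measure the output in two ways.

- A *ρ-list* is a set of repairs that contains, for every symmetric norm, a repair of norm at most $\rho\cdot\mathrm{opt}$. Let $R(m,\rho)$ be the least size that suffices for all networks with m arcs.
- A *ρ-report* is a bit string computed from G. Given the string, $\delta^*$ and any symmetric norm on $\mathbb R^m$, a fixed decoder must return a number between opt and $\rho\cdot\mathrm{opt}$. Let $B(m,\rho)$ be the least fixed length that suffices for all networks with m arcs. Running time is not restricted.

For several specific costs, McCormick [2] showed how to compute an optimal repair. Lists for general optimization problems are called *portfolios*. Goel and Meyerson [3] studied single solutions that are good for all symmetric norms. Gupta, Moondra and Singh [4], extending a rounding argument of Chakrabarty and Swamy [5], obtained portfolios of size $m^{O(1/\eta)}$ for ratio $1+\eta\le2$. They also constructed sets of vectors that need size $m^{\Omega(1/\log\log m)}$ for ratio $O(\log m)$, and observed that a single solution can lose $\Omega(\sqrt m)$. These size bounds leave the constant in the exponent undetermined. We know of no earlier work on reports.

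We determine both sizes up to a constant factor when the ratio is a power of m. For fixed $0<\varepsilon<1/2$ and all sufficiently large m,

$$R(m,m^\varepsilon)=\Theta(\varepsilon2^{1/\varepsilon}),\qquad B(m,m^\varepsilon)=\Theta(\varepsilon2^{1/\varepsilon}),$$

with absolute constants (Theorem 11). For instance, one repair gives ratio $m^{1/2}$, two give $m^{1/3}$, and four give $m^{1/4}$. In simple networks, we show that the least-squares repair has ratio at most $\min\{m^{1/2},8n^{2/3}\}$, and that no choice of a single repair has a better worst-case order (Theorem 12).

Section 2 recalls two classical theorems. Section 3 gives the algorithm that builds the list, and Section 4 turns its output into a report. The lower bounds are in Section 5, and single repairs are treated in Section 6. Sections 7 and 8 contain an example and the conclusion.

### 1.1. Applications of lists and reports

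(a) *Distribution systems.* Suppose that the shipping contracts on a set of routes cannot all be met. The parties may disagree on how to weigh a few large changes against many small ones. A list can be prepared before they agree, and its length depends only on $\log m/\log\rho$.

(b) *General portfolios.* The size bounds of Sections 3 and 4 hold for any nonempty closed set of nonzero vectors in $\mathbb R^m_{\ge0}$. Theorem 11 therefore also determines the worst-case portfolio size in the general setting of [4], in the same range of ratios.

## 2. Positive cuts and sums of largest changes

For a partition $(S,T)$ of N, let $V(S,T)$ be the sum of the lower bounds on arcs from S to T, minus the sum of the upper bounds on arcs from T to S. Applying Hoffman's theorem to the bounds (2) gives the following.

**Theorem 1** ([6]). *A vector $y\ge0$ is a repair if and only if, for every cut $(S,T)$, the sum of $y_e$ over the arcs crossing the cut in either direction is at least $V(S,T)$.* □

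For $y\ge0$, let $K_y(k)$ be the sum of the k largest entries of y. Interpolate linearly between integers, and put $K_y(k)=K_y(m)$ for $k>m$. Then $K_y(k)$ is nondecreasing and $K_y(k)/k$ is nonincreasing. For each $k\ge1$, the map $y\mapsto K_{|y|}(k)$ is a symmetric norm, and

$$K_y(k)=\min_{\delta\ge0}\Big\{k\delta+\sum_e\max\{y_e-\delta,0\}\Big\}.\tag{3}$$

**Theorem 2** (Fan [7]). *If $y,z\ge0$ and $K_y(k)\le\rho K_z(k)$ for $k=1,\dots,m$, then $\|y\|\le\rho\|z\|$ for every symmetric norm.* □

## 3. The listing algorithm

In this section and the next, $\rho>1$, and $d\ge2$ is an integer with $m\le\rho^d$. We divide all bounds by $\delta^*$, so that $\delta^*=1$.

**Definition 1.** A *profile* is an integer vector $a=(a_0,\dots,a_d)$ whose differences $w_i=a_i-a_{i-1}$ lie in $\{0,1\}$. Its *word* is $w=w_1\cdots w_d$, and its *level* is $\sum_i a_i$. Profiles are ordered coordinatewise. Put

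$$Y(a)=\{y\in\mathbb R^m_{\ge0}:K_y(\rho^i)\le\rho^{a_i}\text{ for }0\le i\le d\}.$$

The profile a is *attainable* if $Y(a)$ contains a repair.

Every repair has $K_y(1)\ge1$, so attainable profiles have $a_0\ge0$. A repair with largest entry 1 shows that every profile with $a_0=d$ is attainable. Hence the profiles computed in Fig. 1 belong to

$$P=\{a:0\le a_0\le d\},\qquad |P|=(d+1)2^d.$$

```
The listing algorithm:
  Begin
    For each word w of length d, find the lowest attainable
      profile a with word w, and a repair y(a) in Y(a);
    Let M be the set of minimal profiles among those found;
    Output M and the list {y(a) : a in M};
  End.
```
**Fig. 1.** The listing algorithm.

For each word, one minimizes $\max_iK_y(\rho^i)\rho^{-(w_1+\dots+w_i)}$ over all repairs and rounds the minimum up to a power of ρ. By (3), this is one linear program.

The rounding in the next lemma is that of Kolmogorov and Tikhomirov [8] for Lipschitz functions, applied on logarithmic axes.

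**Lemma 3.** *For every repair z there is an $a\in M$ such that $\|y\|\le\rho\|z\|$ for all $y\in Y(a)$ and all symmetric norms.*

**Proof.** Put $b_i=\lceil\log_\rho K_z(\rho^i)\rceil$. Since $K_z(k)\le K_z(\rho k)\le\rho K_z(k)$, the vector b is a profile. It is attainable because $z\in Y(b)$. Thus some $a\in M$ satisfies $a\le b$, and $Y(a)\subseteq Y(b)$.

Let $y\in Y(b)$ and $\rho^{i-1}\le k\le\rho^i$.

*Case (3-1): $b_i=b_{i-1}$.* Then
$$K_y(k)\le\rho^{b_i}=\rho^{b_{i-1}}<\rho K_z(\rho^{i-1})\le\rho K_z(k).$$

*Case (3-2): $b_i=b_{i-1}+1$.* Then
$$\frac{K_y(k)}k\le\rho^{b_{i-1}-(i-1)}=\rho^{b_i-i}<\rho\frac{K_z(\rho^i)}{\rho^i}\le\rho\frac{K_z(k)}k.$$

These intervals cover $[1,m]$, so Theorem 2 applies. □

**Lemma 4.** *If the words of two profiles a and a′ have a common subsequence of length $d-1$, then a and a′ are comparable.*

**Proof.** Let the two words arise from a word v by inserting letters c and c′ at positions p and p′, where we may assume $p\le p'$. Then

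$$(a_i-a_i')-(a_0-a_0')=\begin{cases}0,&i<p,\\ c-v_i,&p\le i<p',\\ c-c',&i\ge p'.\end{cases}$$

All these values lie in $\{c-1,c\}$. The entries of $a-a'$ therefore take at most two consecutive integer values, and cannot include both a positive and a negative number. □

So the words of any antichain, in particular of M, are distinct and form a single-deletion-correcting code in the sense of Levenshtein [9].

**Theorem 5.** *If $d\ge2$ and $m\le\rho^d$, then $R(m,\rho)\le(2^d-2)/(d-1)$. If $m\le\rho^3$, then $R(m,\rho)\le2$.*

**Proof.** Lemma 3, applied to an optimal z, shows that the output is a ρ-list. We bound $|M|$ by the argument of Kulkarni and Kiyavash [10].

Let $r(w)$ be the number of maximal runs of equal letters in w. Deleting one letter of w gives exactly $r(w)$ distinct words v, each with $r(v)\le r(w)$. The sum of $1/r(v)$ over these words is thus at least 1. By Lemma 4, no v arises from two members of M. Hence

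$$|M|\le\sum_{v\in\{0,1\}^{d-1}}\frac1{r(v)}=\sum_{j=1}^{d-1}\frac2j\binom{d-2}{j-1}=\frac{2^d-2}{d-1}.$$

For $d=3$, every word has 00 or 11 as a subsequence, so $|M|\le2$. □

## 4. Producing a report from the list

The report will specify the antichain M. Writing down each member separately would take about d bits per member. We show that about $2^d/d$ bits suffice in total.

Write $r(a)$ for the number of runs in the word of a. Adding 1 to every entry of a profile keeps its word and raises its level by $d+1$. Consequently,

$$\text{any }d+1\text{ consecutive levels contain each word exactly once.}\tag{4}$$

**Lemma 6.** *There is a random increasing chain of profiles that visits each $a\in P$ with probability $r(a)/2^{d-1}$. If $a<b$ are in P and $r(b)>2$, then the chain visits b with probability at most $2/(r(b)-2)$, conditional on visiting a.*

**Proof.** A *move* raises one entry $a_i$ by 1, provided that the result is a profile. Give the move weight 1 if $i\in\{0,d\}$ and weight 2 otherwise. It is available for $i=0$ when $w_1=1$, for $i=d$ when $w_d=0$, and for $0<i<d$ when $w_iw_{i+1}=01$.

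Every run of ones starts at the beginning of the word or at a pair 01. Every run of zeros ends at the end of the word or at a pair 01. So the moves leaving a have total weight $r(a)$. Exchanging zeros and ones shows that the moves entering a also have total weight $r(a)$.

It follows that the sum of $r(a)$ over a level is the same for all levels. The average number of runs in a word is $(d+1)/2$, so by (4) this sum is $2^{d-1}$.

Start on level 0 at a with probability $r(a)/2^{d-1}$, and repeatedly choose a move with probability proportional to its weight. Since entering and leaving weights agree, induction on the level proves the first claim.

A move from c to b changes the number of runs by at most 2. Whatever profile c the chain occupies on the level below b, it therefore moves to b with probability at most $2/(r(b)-2)$. This proves the second claim. □

The next lemma is an analogue of Kleitman's bound on the number of antichains of sets [11]. Its proof uses the method of Kleitman and Winston [12], which was applied to antichains and codes in [13].

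**Lemma 7.** *As $d\to\infty$, the number of antichains in P is at most $2^{(1+o(1))2^d/d}$.*

**Proof.** Let d be large and $\eta=d^{-1/3}$. Call a profile *typical* if $r(a)\ge(1-\eta)d/2$. For a random word, $r(w)-1$ is binomial with parameters $d-1$ and $1/2$. By Hoeffding's inequality, the number of atypical profiles in P is at most $|P|e^{-\eta^2d/2}=o(2^d/d)$.

Put $T=(1+3\eta)2^d/d$. Let $X\subseteq P$ be a set of at least T typical profiles, and let D be the maximum degree of its comparability graph. Let Z be the number of members of X visited by the chain of Lemma 6. Then

$$\mu=\mathbb EZ\ge(1-\eta)d\,2^{-d}|X|\ge1+\eta.$$

For typical b we have $2/(r(b)-2)\le8/d$. Convexity and Lemma 6 give

$$\frac{\mu(\mu-1)}2\le\mathbb E\binom Z2\le\mu D\cdot\frac8d.$$

Since $\mu-1\ge\eta\mu/2$ and $\mu\ge d\,2^{-d-1}|X|$, we obtain

$$D\ge\gamma|X|,\qquad\text{where }\gamma=d^{5/3}2^{-d-6}.\tag{5}$$

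Now let $M\subseteq P$ be an antichain. Start with X equal to the set of all typical profiles of P. While $|X|\ge T$, take a profile a of maximum degree in X, breaking ties by a fixed order, and proceed as follows.

- If $a\notin M$, delete a from X.
- If $a\in M$, record a, and delete a and all profiles comparable with it.

Let S be the set of recorded profiles. The whole process, including the final X, can be reconstructed from S. Every typical member of M lies in S or in the final X.

By (5), each recorded profile multiplies $|X|$ by at most $1-\gamma$. Hence $|S|\le s$, where

$$s=1+\lceil\gamma^{-1}\ln(|P|/T)\rceil=\Theta(2^dd^{-5/3}\log d).$$

There are at most $(e|P|/s)^s=2^{O(s\log d)}=2^{o(2^d/d)}$ possible sets S. Given S, the antichain is specified by a subset of the final X, which has fewer than T members, and a subset of the atypical profiles. Multiplying the three counts proves the lemma. □

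**Theorem 8.** *If $d\ge2$ and $m\le\rho^d$, then $B(m,\rho)\le(1+o(1))2^d/d$. The $o(1)$ term depends only on d and tends to 0 as $d\to\infty$.*

**Proof.** The report is the index of M among the antichains of P, and Lemma 7 bounds its length. The decoder returns

$$\delta^*\min_{a\in M}\ \max_{y\in Y(a)}\|y\|,$$

where the factor $\delta^*$ undoes the normalization. This number is at least opt, because each $Y(a)$ with $a\in M$ contains a normalized repair. It is at most $\rho\cdot\mathrm{opt}$ by Lemma 3. □

## 5. Networks that need long lists and reports

We no longer normalize $\delta^*$. Fix an integer $C\ge2$. For a profile a, define the symmetric norm

$$\|y\|_a=\max_{0\le i\le d}C^{-a_i}K_{|y|}(C^i).$$

For each profile b with $b_0\ge0$, we build a network $H(b)$ that is expensive to repair in $\|\cdot\|_b$ and cheap in $\|\cdot\|_a$ whenever $a\not\le b$. Put $F=C^{b_0+1}$, and join two nodes s and t by $d+1$ internally disjoint *routes*.

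- Route 0 is one arc $t\to s$ with $l=u=F$.
- For $1\le i\le d$, route i leads from s to t through $C^{b_i-b_0}$ bundles in series. Each bundle consists of $C^{i-(b_i-b_0)}$ parallel arcs with $l=u=0$.

Thus route i has $C^i$ arcs. Finally, split every arc into two consecutive arcs with the same bounds. The resulting network $H(b)$ is simple and series-parallel, and has fewer than $4C^d$ arcs.

**Lemma 9.**

*(a) Every repair y of $H(b)$ has $\|y\|_b\ge C/(d+1)$.*

*(b) For each i, there is a repair $z^i$ with $2C^i$ entries equal to $C^{b_i+1-i}$ and all other entries zero.*

*(c) If a is a profile and $a\not\le b$, then $\|z^i\|_a\le2$ for some i.*

**Proof.** Let x satisfy (1) and (2). For $i\ge1$, let $f_i$ be the net flow through route i, which is the same in each of its bundles. Let $f_0$ be F minus the flow on route 0. Conservation gives $\sum_if_i=F$, so $f_i\ge F/(d+1)$ for some i. On the first halves of the $C^i$ arcs of that route, the entries of y sum to at least

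$$f_iC^{b_i-b_0}\ge C^{b_i+1}/(d+1).$$

This proves (a).

For (b), take $f_i=F$ and all other $f_j=0$, and divide the flow equally within each bundle.

For (c), choose i with $a_i\ge b_i+1$. Then for every j,

$$K_{z^i}(C^j)\le2C^{\min\{i,j\}+a_i-i}\le2C^{a_j}.$$

The last step uses $a_i\le a_j$ for $j\ge i$, and $a_i-i\le a_j-j$ for $j\le i$. □

**Theorem 10.** *If $d\ge2$, $\rho>1$ and $m\ge(32^d\rho)^d$, then*

$$R(m,\rho)\ge\frac{2^d}{d+1},\qquad B(m,\rho)\ge\frac{2^d}{d+1}-1.$$

*Both bounds hold for simple networks with series-parallel components and nonnegative integer bounds. The second holds even if the decoder knows the graph.*

**Proof.** By (4), some level $\mathcal A$ has between $2^d/(d+1)$ and $2^d$ members. (Its words form a Varshamov–Tenengolts code; see [9].) After adding a constant to all entries, we may assume that $a_0\ge0$ throughout $\mathcal A$. Distinct members of $\mathcal A$ are incomparable. Put

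$$C=\lfloor(d+1)4^d\rho\rfloor+1\le8^d\rho.$$

Each network below consists of at most $4^d/2$ disjoint components of the form $H(b)$ and at most one further arc. It therefore has at most $2\cdot4^dC^d\le(32^d\rho)^d$ arcs. We add isolated arcs with $l=u=0$ to reach exactly m.

*Lists.* For distinct $a,a'\in\mathcal A$, the coordinatewise minimum $a\wedge a'$ is a profile on a lower level. Take one component $H(a\wedge a')$ for each unordered pair. No member of $\mathcal A$ lies below a profile of lower level. By Lemma 9(c) and the triangle inequality, the optimum in $\|\cdot\|_a$ is thus at most $4^d$ for every $a\in\mathcal A$.

Suppose that a ρ-list has fewer than $|\mathcal A|$ members. Then one of its repairs y satisfies $\|y\|_a\le4^d\rho$ and $\|y\|_{a'}\le4^d\rho$ for two distinct $a,a'\in\mathcal A$. Hence

$$\|y\|_{a\wedge a'}=\max\{\|y\|_a,\|y\|_{a'}\}\le4^d\rho<\frac C{d+1}.$$

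This contradicts Lemma 9(a) for the component $H(a\wedge a')$.

*Reports.* Obtain $\mathcal A'$ from $\mathcal A$ by removing the profile with word $11\cdots1$, if it is present. For $\mathcal S\subseteq\mathcal A'$, form $G_{\mathcal S}$ from the components $H(b)$, $b\in\mathcal A'$, setting all bounds of $H(b)$ to zero when $b\notin\mathcal S$. Add an isolated arc with

$$l=u=\Delta=\min_{a\in\mathcal A'}C^{a_0}.$$

All these networks have the same graph.

They also all have $\delta^*=\Delta$. The isolated arc forces $\delta^*\ge\Delta$. For the converse, use the repair $z^d$ in each $H(b)$ with $b\in\mathcal S$. Its entries are at most Δ provided that $b_d+1-d\le a_0$ for all $a\in\mathcal A'$. For $a=b$, this holds because the word of b contains a zero. For $a\ne b$, choose i with $a_i\ge b_i+1$. Then

$$b_d+1-d\le b_i+1-i\le a_i-i\le a_0.$$

Now let $a\in\mathcal A'$. If $a\in\mathcal S$, the optimum of $G_{\mathcal S}$ in $\|\cdot\|_a$ exceeds $4^d\rho$, by Lemma 9(a). If $a\notin\mathcal S$, it is at most $2|\mathcal S|+1\le4^d$, by Lemma 9(c). So the decoder's estimate exceeds $4^d\rho$ exactly when $a\in\mathcal S$. The report therefore determines $\mathcal S$, and needs at least $|\mathcal A'|$ bits. □

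We can now state the main result.

**Theorem 11.**

*(a) Fix $0<\varepsilon<1/2$ and let $d=\lceil1/\varepsilon\rceil$. For all sufficiently large m, both $R(m,m^\varepsilon)$ and $B(m,m^\varepsilon)$ lie between*

$$\frac{2^{d-1}}d-1\qquad\text{and}\qquad(1+o(1))\frac{2^d}d,$$

*where $o(1)\to0$ as $\varepsilon\to0$. In particular, both are $\Theta(\varepsilon2^{1/\varepsilon})$.*

*(b) Both are $\Theta(\varepsilon2^{1/\varepsilon})$ uniformly for $(\log_2m)^{-1/3}\le\varepsilon\le1/7$.*

*(c) For fixed $1/3\le\varepsilon<1/2$ and all sufficiently large m, $R(m,m^\varepsilon)=2$.*

**Proof.** All the upper bounds follow from Theorems 5 and 8 with $d=\lceil1/\varepsilon\rceil$. Since $\varepsilon(d-1)<1$, Theorem 10 applies with $d-1$ in place of d when m is large. This gives (a) and (c).

For (b), apply Theorem 10 with $d'=\lfloor1/\varepsilon\rfloor-5\ge2$. Its hypothesis holds because

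$$5d'^2+d'\varepsilon\log_2m\le5\varepsilon^{-2}+(1-5\varepsilon)\log_2m\le\log_2m.\qquad\square$$

## 6. Lists with one repair

When only one repair is allowed, the number of nodes of a simple network also limits the loss. The exponent 2/3 below comes from a count of arcs between layers, as in Even and Tarjan [14]. Integration over the level cuts of a potential was used for electrical flows on expanders in [15].

**Theorem 12.** *Let y be the repair of least Euclidean norm. For every symmetric norm, $\|y\|\le\sqrt m\cdot\mathrm{opt}$. If G is simple, then also $\|y\|\le8n^{2/3}\cdot\mathrm{opt}$.*

*Conversely, for all $n,m\ge4$ there is a simple network with at most n nodes and m arcs in which every repair loses a factor $\Omega(\min\{m^{1/2},n^{2/3}\})$ in the largest change or in the total change.*

**Proof.** Let z be any repair and let $1\le k\le m$ be an integer. Each entry of z outside its k largest is at most $K_z(k)/k$. Hence

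$$K_y(k)^2\le k\|y\|_2^2\le k\|z\|_2^2\le\Big(k+\frac{m-k}k\Big)K_z(k)^2\le mK_z(k)^2.$$

Theorem 2 gives the first bound.

For the second bound, let x be a flow for y. Among the flows satisfying (1), it minimizes the differentiable function $\frac12\sum_e\operatorname{dist}(x_e,[l_e,u_e])^2$. The gradient is therefore orthogonal to all such flows. So there are node potentials π with

$$\max\{x_e-u_e,0\}-\max\{l_e-x_e,0\}=\pi_i-\pi_j\qquad(e=i\to j).$$

Let $I_e$ be the open interval between $\pi_i$ and $\pi_j$. Its length is $y_e$.

For a real t that is not a node potential, consider the cut between $S_t=\{i:\pi_i>t\}$ and its complement. An arc e crosses it exactly when $t\in I_e$. Arcs leaving $S_t$ have $x_e=u_e+y_e$, and arcs entering it have $x_e=l_e-y_e$. By (1) and Theorem 1,

$$W(t):=\sum_{e:\,t\in I_e}y_e=V(N\setminus S_t,S_t)\le\sum_{e:\,t\in I_e}z_e.\tag{6}$$

Define a symmetric nonnegative matrix by

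$$Q_{ef}=\int_{I_e\cap I_f}\frac{dt}{W(t)}.$$

By (6), $y\le Qz$. Suppose that every row sum of Q is at most L. A sum of k entries of $Qz$ then has the form $\sum_fc_fz_f$ with $0\le c_f\le L$ and $\sum_fc_f\le kL$. Thus $K_y(k)\le LK_z(k)$. By Theorem 2, it remains to show that we may take $L=8n^{2/3}$.

Let $\kappa(t)$ be the number of arcs crossing the cut at t. Row e has sum $\int_{I_e}\kappa(t)/W(t)\,dt$. This is zero if $y_e=0$, and it is unchanged when π and y are scaled together. So assume $y_e=1$. Then $W(t)\ge1$ on $I_e$.

Fix $\lambda>0$, and call $t\in I_e$ *crowded* if $\kappa(t)>\lambda W(t)$. At most $\lambda W(t)/2$ crossing arcs f have $y_f\ge2/\lambda$. At a crowded t, more than $\lambda/2$ crossing arcs therefore have both end potentials in $(t-2/\lambda,\,t+2/\lambda)$. In a simple network, at most $p^2/2$ arcs cross a partition of p nodes. Hence more than $\sqrt\lambda$ nodes have their potentials in this interval.

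Along an arithmetic progression of difference $4/\lambda$, these intervals are disjoint. Each such progression thus has at most $n/\sqrt\lambda$ crowded points. Integrating over its starting point, the crowded set has measure at most $4n\lambda^{-3/2}$. The row sum is therefore at most

$$\int_0^\infty\min\{1,4n\lambda^{-3/2}\}\,d\lambda=3(4n)^{2/3}<8n^{2/3}.$$

For the converse, take $q^2+1$ layers of q nodes. Join each layer to the next by all $q^2$ arcs, with $l=u=0$. Join a node s to the first layer, and the last layer to a node t, by arcs with bounds $[0,q^2]$. Add an arc $t\to s$ with $l=u=q^2$. This network has at most $4q^3$ nodes and $4q^4$ arcs.

Sending one unit on every arc between layers gives largest change 1. The zero flow gives total change $q^2$. For any repair, either its flow has $x_{ts}\le q^2/2$ and the largest change is at least $q^2/2$, or $x_{ts}>q^2/2$ and the total change is at least $q^4/2$. So it loses a factor of at least $q^2/2$. Now take $q=\lfloor\min\{(n/4)^{1/3},(m/4)^{1/4}\}\rfloor$. □

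## 7. Example

Take an arc $t\to s$ with $l=u=4$, and three internally disjoint two-arc paths from s to t with $l=u=0$. Here $m=7$ and $\delta^*=1$. We run the listing algorithm with $\rho=2$ and $d=3$.

Four arcs meet s, and by Theorem 1 their changes sum to at least 4. Thus every attainable profile has $a_2\ge2$, and there are two cases.

- If $a_3=2$, the total change is at most 4. This forces the repair $(4,0,0,0,0,0,0)$ and the profile $(2,2,2,2)$.
- If $a_3\ge3$, then $a\ge(0,1,2,3)$. The latter profile is attained by the repair $(1,1,1,1,1,1,1)$.

The list consists of these two repairs. Their words are 000 and 111, which have no common subsequence of length 2. The decoder of Theorem 8 returns 1 for the largest change and 4 for the total change, and both values are exact. Relaxing every arc by $\delta^*$ would give a total change of 7.

## 8. Conclusion

For fixed $0<\varepsilon<1/2$ and large m, approximating every symmetric repair cost within $m^\varepsilon$ takes $\Theta(\varepsilon2^{1/\varepsilon})$ repairs in the worst case. Estimating these costs takes the same order of bits beyond $\delta^*$. The list is found by $2^{\lceil1/\varepsilon\rceil}$ linear programs once $\delta^*$ is known, and networks with series-parallel components already force both bounds.

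Three points remain open. The bounds of Theorem 11(a) differ asymptotically by a factor of 2. Our lower bounds do not match the upper bounds when ρ is a constant. Finally, the short report comes from a counting argument, and we have not given an efficient way to decode it.

## References

[1] M. Ghiyasvand, An O(mn log(nU)) time algorithm to solve the feasibility problem, Appl. Math. Model. 35 (2011) 5276–5285.

[2] S.T. McCormick, How to compute least infeasible flows, Math. Program. 78 (1997) 179–194.

[3] A. Goel, A. Meyerson, Simultaneous optimization via approximate majorization for concave profits or convex costs, Algorithmica 44 (2006) 301–323.

[4] S. Gupta, J. Moondra, M. Singh, Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees, arXiv:2311.03230.

[5] D. Chakrabarty, C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, in: Proc. 51st ACM Symposium on Theory of Computing, 2019.

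[6] A.J. Hoffman, Some recent applications of the theory of linear inequalities to extremal combinatorial analysis, Proc. Sympos. Appl. Math. 10 (1960) 113–127.

[7] K. Fan, Maximum properties and inequalities for the eigenvalues of completely continuous operators, Proc. Natl. Acad. Sci. USA 37 (1951) 760–766.

[8] A.N. Kolmogorov, V.M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (2) (1959) 3–86.

[9] V.I. Levenshtein, Binary codes capable of correcting deletions, insertions, and reversals, Soviet Phys. Dokl. 10 (1966) 707–710.

[10] A.A. Kulkarni, N. Kiyavash, Nonasymptotic upper bounds for deletion correcting codes, IEEE Trans. Inform. Theory 59 (2013) 5115–5130.

[11] D.J. Kleitman, On Dedekind's problem: the number of monotone Boolean functions, Proc. Amer. Math. Soc. 21 (1969) 677–682.

[12] D.J. Kleitman, K.J. Winston, On the number of graphs without 4-cycles, Discrete Math. 41 (1982) 167–172.

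[13] J. Balogh, A. Treglown, A.Z. Wagner, Applications of graph containers in the Boolean lattice, Random Structures Algorithms 49 (2016) 845–872.

[14] S. Even, R.E. Tarjan, Network flow and testing graph connectivity, SIAM J. Comput. 4 (1975) 507–518.

[15] C. Florescu, R. Kyng, M. Probst Gutenberg, S. Sachdeva, Optimal electrical oblivious routing on expanders, arXiv:2406.07252.
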